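\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LR}{\mathrm{LR}}
\newcommand{\jl}{\underline{j}}
\allowdisplaybreaks

\begin{document}

\title{Limits of Likelihood-based Segmentation for Preferential Attachment Networks with Changepoints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Changepoints in a growing network are often located one at a time, by maximizing a two-sample statistic and repeating the search on both sides. We determine how many changepoints this strategy can handle in the fully observed affine preferential attachment model with one edge per node, when the offsets and the changepoint fractions stay fixed as the network grows. The likelihood ratio estimator of Cirkovic, Wang and Zhang is known to be consistent for one changepoint. We prove that it always approaches a true changepoint when there are two in its search range, and that it can avoid all of them when there are three. With $K\ge2$ changepoints, a small linear threshold and small trimming, likelihood ratio binary segmentation asymptotically returns at most $2K-2$ points, and this number is attained for every $K$. The examples with spurious points use extreme offsets and regime lengths. We also show that the score statistic of the same authors, whose consistency was left open, can fail for a single change of the offset from $-0.5$ to $2$. Normalizing it by the conditional Fisher information makes binary segmentation consistent for every fixed $K$ under the same tuning.
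\end{abstract}

\section{Introduction}

A network observed over a long period is likely to pass through several regimes. Attention on a social platform, for instance, may first gather around a few accounts and then spread out in stages. The usual way to recover such stages is to find the most convincing single split of the edge list and to recurse. This is reliable only if the best single split is a real changepoint, even though the one-changepoint model used to find it is wrong.

For preferential attachment (PA) networks, changepoint estimation began with the non-parametric methods of \cite{bjn,bbc}. Building on the likelihood theory of \cite{gv}, Cirkovic, Wang and Zhang \cite{cwz} proved that the likelihood ratio locates a single changepoint consistently. For several changepoints they proposed a sliding window method and binary segmentation with a fast score statistic, and they left the consistency of the latter open. Later work found how late a single change can occur and still be detected, both from a final snapshot \cite{bet,kng,dgx} and from the full history \cite{kng}. We know of no result that says whether one-at-a-time estimation works in this model with several changepoints.

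For mean shifts the answer is classical \cite{vos,ven,bai,fry}. More generally, with independent data the limiting likelihood ratio is convex between changepoints, so it attains its maximum at one of them; see \cite[Proposition 3]{lbk} for a non-parametric version. The conclusion is known to fail for breaks in a linear trend \cite{yang}. In a PA network the parameter is piecewise constant, but the long range dependence found in \cite{bjn} keeps the degree distribution moving long after each change. The convexity argument is therefore unavailable.

We find exactly how much of the classical picture survives. The consistency theorem of \cite{cwz} extends to two changepoints, for all offsets, and does not extend to three. With $K\ge2$ changepoints and suitable tuning, the worst-case number of spurious points produced by likelihood ratio binary segmentation is exactly $K-2$. These errors occur in a correctly specified model and persist as the network grows. The score statistic of \cite{cwz} can fail already for $K=1$, because the observed information can be negative. That hazard is known for ordinary score tests \cite{free}, and we identify the wrong location to which it leads here. A score statistic based on the conditional Fisher information has neither defect.

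Section~\ref{sec:model} sets out the model and its likelihood. Section~\ref{sec:single} studies the best single split. Section~\ref{sec:multiple} treats binary segmentation and the two score statistics, and Section~\ref{sec:conc} concludes. The proofs are in the appendix.

\section{Preferential Attachment Modeling}\label{sec:model}

\subsection{The model with several changepoints}

We use the model of \cite{cwz}. The graph $G(2)$ has two nodes joined by two edges. At step $k\ge3$, node $k$ attaches to one earlier node $v_k$. If $D_v(k)$ is the degree of $v$ in $G(k)$ and the current offset is $\delta>-1$, then
\[
\PP(v_k=v\mid G(k-1))=\frac{D_v(k-1)+\delta}{(2+\delta)(k-1)}
=\frac{1+\alpha\,(D_v(k-1)-2)}{k-1},\qquad \alpha=\frac1{2+\delta}.
\]
The rule is linear in $\alpha\in(0,1)$, so we mostly work with $\alpha$ and the centered degrees $X_k=D_{v_k}(k-1)-2$.

A \emph{schedule} with $K$ changepoints consists of times $0=t_0<t_1<\dots<t_{K+1}=1$ and offsets $\delta_1,\dots,\delta_{K+1}>-1$ with $\delta_i\ne\delta_{i+1}$. Step $k$ uses $\delta_i$ when $nt_{i-1}<k\le nt_i$. We call $(t_{i-1},t_i)$ the $i$-th \emph{regime} and put $\alpha(u)=\alpha_i=1/(2+\delta_i)$ on $(t_{i-1},t_i]$. The whole sequence $G(2),\dots,G(n)$ is observed, and the schedule is fixed as $n\to\infty$.

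When $\alpha(\cdot)\equiv\beta$, the proportion of nodes of degree $x+2$ converges in probability to
\begin{equation}\label{eq:stat}
\pi^\beta(x)=\frac{\rho^\beta(x)}{1+\beta x},\qquad
\rho^\beta(x)=\prod_{i=-1}^{x}\frac{1+\beta i}{2+\beta i},\qquad x\ge-1;
\end{equation}
see \cite[Theorem 8.3]{vdh} and \cite[Section 2.1]{cwz}. We write $\E^\beta$ for expectation when $X\sim\pi^\beta$. We also allow $\beta=0$, for which $\pi^0(x)=2^{-x-2}$.

\subsection{Likelihood inference}

Let $\lambda$ be a candidate offset, $a=1/(2+\lambda)$ and $Z_k=1/(1+aX_k)$. For the steps in $(l,r]$, the log-likelihood (up to a constant), the score in $\lambda$ and the observed information in $\lambda$ are
\[
\ell_{(l,r]}=\sum_{k}\log(1+aX_k),\qquad
U_{(l,r]}=a\sum_{k}(Z_k-1),\qquad
H_{(l,r]}=a^2\sum_{k}(Z_k^2-1).
\]
Here and below, sums over steps omit $k<3$. The estimator $\hat\delta_{(l,r]}$ maximizes $\ell_{(l,r]}$ over a fixed compact interval in $(-1,\infty)$ whose interior contains all the $\delta_i$. The likelihood ratio statistic for a split at $m$ is
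\[
\LR(l,m,r)=2\left\{\max\ell_{(l,m]}+\max\ell_{(m,r]}-\max\ell_{(l,r]}\right\}.
\]
Non-integer indices are rounded down, and ties between maximizers are broken by any fixed rule.

\section{Changepoint detection}\label{sec:single}

\subsection{Degree distribution under several changepoints}

Put $p_u=\pi^{\alpha_1}$ for $u\le t_1$, and continue by the triangular system
\begin{equation}\label{eq:ode}
\frac{d}{du}\{u\,p_u(x)\}=\rho_u(x-1)-\rho_u(x),\qquad x\ge-1,
\end{equation}
where $\rho_u(x)=(1+\alpha(u)x)p_u(x)$ and $\rho_u(-2)=1$. Write $\E_u$ for expectation when $X\sim p_u$, and let $Y=X+1$ throughout. Part (b) below is a form of the limit theorems in \cite{bjn,bbc}. Part (a) is in the spirit of the variance comparison in \cite[Theorem 3.4]{cwz}.

\begin{lemma}\label{lem:deg}
(a) Each $p_u$ is a probability distribution with mean zero. If $\alpha(\cdot)\ge\beta\ge0$ on $(0,u]$, then $\E_uf(X)\ge\E^\beta f(X)$ for every convex Lipschitz $f$ on $\{-1,0,1,\dots\}$.

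(b) Uniformly over $t\in[0,1]$ and $|f|\le1$,
\begin{align*}
\frac1n\sum_{k\le nt}f(X_k)&\xrightarrow{p}\int_0^t\E_u[(1+\alpha(u)X)f(X)]\,du,\\
\frac1n\sum_{v\le nt}f(D_v(nt)-2)&\xrightarrow{p}t\,\E_tf(X).
\end{align*}
\end{lemma}

For $s,\alpha,a\in(0,1)$, the Fisher information and the Kullback--Leibler divergence of one step at time $u$ are
\begin{align}
j_u(s)&=\E_u\frac{X^2}{1+sX}=\frac1{s^2}\left(\E_u\frac1{1+sX}-1\right),\label{eq:j}\\
\kappa_u(\alpha,a)&=\E_u\left[(1+\alpha X)\log\frac{1+\alpha X}{1+aX}\right]
=\int_\alpha^a(s-\alpha)j_u(s)\,ds.\label{eq:kappa}
\end{align}
The second equality in each line uses $\E_uX=0$.

\subsection{Likelihood ratio estimator}

The limiting cost of fitting one parameter to an interval is
\[
C(l,r)=\min_a\int_l^r\kappa_u(\alpha(u),a)\,du.
\]
The objective is strictly convex in $a$. Its minimizer $a(l,r)$ solves
\begin{equation}\label{eq:score}
\int_l^r(\alpha(u)-a)\,j_u(a)\,du=0,
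\end{equation}
whose left side is strictly decreasing in $a$. In particular, $a(l,r)$ is a weighted average of $\alpha(\cdot)$ over $(l,r)$. Define
\[
\Gamma(l,t,r)=2\{C(l,r)-C(l,t)-C(t,r)\},\qquad l\le t\le r.
\]

\begin{lemma}\label{lem:limit}
(a) $n^{-1}\LR(nl,nt,nr)\xrightarrow{p}\Gamma(l,t,r)$ uniformly. The limit is continuous, and $0\le\Gamma\le L\min(t-l,r-t)$ for a constant $L$ depending on the schedule. Away from the changepoints,
\begin{equation}\label{eq:deriv}
\tfrac12\partial_t\Gamma(l,t,r)=\kappa_t(\alpha(t),a(t,r))-\kappa_t(\alpha(t),a(l,t)).
\end{equation}

(b) $\max_t\Gamma(l,t,r)>0$ if and only if $(l,r)$ contains a changepoint. In that case a maximizer can lie in the $i$-th regime only if $l<t_{i-1}$ and $r>t_i$.
\end{lemma}

Lemma~\ref{lem:limit} rules out the first and last regimes of an interval. The next lemma is the main step of the paper. It relies on the exact form \eqref{eq:stat} of the degree distribution in the first regime.

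\begin{lemma}\label{lem:second}
For every schedule with $K\ge2$ and every $r>t_2$, no maximizer of $\Gamma(0,\cdot,r)$ lies in the second regime.
\end{lemma}

Fix $\gamma\in(0,1/2)$, and let $n\hat t_n$ maximize $\LR(0,m,n)$ over $\gamma n\le m\le(1-\gamma)n$. Theorem 3.5 of \cite{cwz} states that $\hat t_n\xrightarrow{p}t_1$ when $K=1$ and $t_1\in[\gamma,1-\gamma]$. We can now say how far it extends.

\begin{theorem}\label{thm:single}
In both parts, let $\gamma$ be such that all changepoints lie in $[\gamma,1-\gamma]$.

(i) For every schedule with $K=2$, we have $\min_{i=1,2}|\hat t_n-t_i|\xrightarrow{p}0$.

(ii) There are a schedule with $K=3$ and $\delta_1<\delta_2<\delta_3<\delta_4$, and a constant $c>0$, such that $\PP(t_2+c<\hat t_n<t_3-c)\to1$.
\end{theorem}

The example starts with $\delta_1$ close to $-1$, which creates very large hubs, and continues with large offsets. For small $s$ the information is then roughly $t_1/(us)+2$. The first term comes from rare attachments to the hubs and has the form of Poisson information. The second comes from ordinary nodes and has the form of Gaussian information. As the hubs are diluted, the divergence $\kappa_u$ changes shape. The two terms of \eqref{eq:deriv} can then cross downward while the offset stays constant.

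\section{Multiple changepoint detection}\label{sec:multiple}

\subsection{Binary segmentation}

Binary segmentation with a statistic $Q$, trimming $\gamma>0$ and threshold $\zeta n$ starts from $(l,r]=(0,n]$. It maximizes $Q(l,m,r)$ over the \emph{admissible} $m$, namely those with $\min(m-l,r-m)\ge\gamma n$. If the maximum exceeds $\zeta n$, it records $m/n$ and repeats on $(l,m]$ and $(m,r]$. Otherwise, or if no $m$ is admissible, that branch stops. Let $\hat{\mathcal T}_n$ be the recorded set.

We say that a statement holds \emph{for small tuning parameters} if there are $\zeta_0,c_0>0$ such that its probability tends to one for all fixed $0<\zeta<\zeta_0$ and $0<\gamma<c_0\zeta$. The constants may depend on the schedule and on any $\epsilon$ in the statement.

\begin{theorem}\label{thm:bs}
Let $Q=\LR$.

(i) Fix a schedule and $\epsilon>0$. For small tuning parameters, every changepoint is within $\epsilon$ of $\hat{\mathcal T}_n$, and
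\[
|\hat{\mathcal T}_n|\le K+\max(K-2,0).
\]

(ii) For every $K\ge3$ there are a schedule with increasing offsets and a constant $c>0$ with the following property. For small tuning parameters, $|\hat{\mathcal T}_n|=2K-2$, and $K-2$ of these points are at distance at least $c$ from every changepoint.
\end{theorem}

With this tuning, the method is thus consistent for all schedules with $K$ changepoints if and only if $K\le2$. Lowering the threshold only adds splits. Hence the spurious points in (ii) are also returned when a fixed critical value replaces $\zeta n$.

\subsection{Score test}

The score statistic of \cite{cwz} is
\[
S_m=U_{(0,m]}^2\left(\frac1{H_{(0,m]}}+\frac1{H_{(m,n]}}\right),\qquad \gamma n\le m\le(1-\gamma)n,
\]
with every term evaluated at $\hat\delta_{(0,n]}$. Any value may be assigned when a denominator vanishes. Let $\lambda^\star=1/a(0,1)-2$, the limit of $\hat\delta_{(0,n]}$, and let
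\[
I(\lambda;\delta_1)=\sum_{x\ge-1}\frac{\rho^{\alpha_1}(x)}{(x+2+\lambda)^2}-\frac1{(2+\lambda)^2}
\]
be the limiting observed information per step in the first regime.

\begin{theorem}\label{thm:score}
Let $K=1$ and $t_1\in[\gamma,1-\gamma]$, and suppose that $I(\lambda^\star;\delta_1)<0$. There is a time $t^\circ\in(t_1,1)$, not depending on $\gamma$, with the following properties.

(i) If $t^\circ<1-\gamma$, then $n^{-1}\max_mS_m\xrightarrow{p}\infty$ and $n^{-1}\arg\max_mS_m\xrightarrow{p}t^\circ$.

(ii) If $t^\circ>1-\gamma$, then $\PP(\max_mS_m<0)\to1$.

The hypothesis holds, with $t^\circ<0.9$, for $t_1=0.15$, $\delta_1=-0.5$ and $\delta_2=2$. It also holds for any fixed $t_1$ and $\delta_2$ once $\delta_1$ is close enough to $-1$.
\end{theorem}

The offsets $-0.5$ and $2$ and the trimming $\gamma=0.1$ all appear in the simulations of \cite{cwz}. In case (ii), which occurs for example when $t_1=1-\gamma$ and $\delta_1$ is near $-1$, the power of the test tends to zero.

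The remedy is to replace $H$ by the sum of the conditional variances of the score increments under $\lambda$,
\[
V_{(l,r]}=\sum_{l<k\le r}\left\{\frac1{(2+\lambda)(k-1)}\sum_{v<k}\frac1{D_v(k-1)+\lambda}-\frac1{(2+\lambda)^2}\right\}.
\]
With every term evaluated at $\hat\delta_{(l,r]}$, define
\[
\tilde S(l,m,r)=U_{(l,m]}^2\left(\frac1{V_{(l,m]}}+\frac1{V_{(m,r]}}\right).
\]
Only two terms of the inner sum change at each step. Scanning a segment therefore still takes one likelihood maximization and $O(n)$ further operations.

\begin{theorem}\label{thm:fix}
Let $Q=\tilde S$, and fix any schedule and $\epsilon>0$. For small tuning parameters, $|\hat{\mathcal T}_n|=K$ and every changepoint is within $\epsilon$ of $\hat{\mathcal T}_n$.
\end{theorem}

The reason is visible in \eqref{eq:score}. The drift of the score is $\alpha(u)-a$ times the conditional information, whatever the degree distribution may be. Measuring time by accumulated information therefore restores the classical convexity.

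\section{Conclusion}\label{sec:conc}

Three statistics that estimate the same quantity when there is no change behave very differently under changepoints. In the worst case over fixed schedules, the observed information score cannot be trusted with one changepoint, the likelihood ratio can be trusted with two but not three, and the conditional information score works for any number.

Our results are asymptotic, and we report no simulations. The likelihood ratio examples use extreme parameters. They rule out a general consistency theorem, but they do not show that the failure is common in practice. It would be useful to find the largest range of offsets on which no spurious split can occur. We have not studied the sliding window method of \cite{cwz} or networks with several edges per node.

\appendix
\section{Proofs}

Multiplying all times by a constant only rescales time in \eqref{eq:ode} and multiplies $\Gamma$ by that constant. When convenient we therefore take $t_1=1$ and call the final time $T$.

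\subsection{Proof of Lemma~\ref{lem:deg}}

(a) The solution of \eqref{eq:ode} is nonnegative. Put $\sigma_u(k)=-k+\sum_{x<k}(k-x)p_u(x)$, so that $\sigma_u(-1)=1$. For $k\ge0$, summing \eqref{eq:ode} gives $(u\sigma_u(k))'=1-\sum_{-1\le x<k}\rho_u(x)$. With $\alpha=\alpha(u)$, this reads
\[
u\sigma_u'(k)=(2-\alpha+\alpha k)\{c_k(\alpha)\sigma_u(k-1)-\sigma_u(k)\},\qquad
c_k(\alpha)=\frac{1+\alpha k}{2-\alpha+\alpha k}.
\]
The law $\pi^\beta$ is a constant solution of \eqref{eq:ode} for $\alpha\equiv\beta$, so it corresponds to $\sigma^\beta(k)=\prod_{i=0}^kc_i(\beta)$. Each $c_k$ is increasing. If $\beta\le\alpha(\cdot)\le\beta'$ on $(0,u]$, induction on $k$ therefore gives $\sigma^\beta\le\sigma_u\le\sigma^{\beta'}$.

For $\beta'<1$ we have $\sigma^{\beta'}(k)\to0$ as $k\to\infty$, so $\sigma_u(k)\to0$. Since $\sigma_u(k-1)-\sigma_u(k)=1-\sum_{x<k}p_u(x)$, the total mass is one. Then $\sigma_u(k)=-\E_u\min(X,k)$, so $\E_uX=0$ and $\sigma_u(k)=\E_u(X-k)_+$. A convex function on $\{-1,0,\dots\}$ is an affine function plus a nonnegative combination of the functions $(x-k)_+$. This proves the comparison.

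(b) Let $N_x(k)$ count the nodes of degree $x+2$ in $G(k)$. Its increments are bounded, so \eqref{eq:stat} gives $N_x(nt)/n\xrightarrow{p}tp_t(x)$ uniformly for $t\le t_1$. After $t_1$, the conditional mean increment of $(N_{-1},\dots,N_x)$ is the right side of \eqref{eq:ode} at the empirical proportions. This drift is Lipschitz in the normalized counts, and the martingale remainder is uniformly $O_p(\sqrt n)$ by Doob's inequality. Gronwall's inequality extends the uniform convergence to $[0,1]$.

The number of $k\le nt$ with $X_k=x$ differs by at most two from the number of nodes of degree above $x+2$ in $G(nt)$. Divided by $n$, it thus converges to $\int_0^t\rho_u(x)\,du$. Both families of limits have total mass $t$, and their tails are increasing in $t$. Hence both convergences hold in $\ell^1$, uniformly in $t$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

The functions $\log\{(1+ax)/(1+x/2)\}$ are uniformly bounded for $a$ in a compact subset of $(0,1)$. Applying Lemma~\ref{lem:deg}(b) to them and maximizing over $a$ gives the convergence. By strict convexity and compactness it also gives
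\begin{equation}\label{eq:mle}
1/(2+\hat\delta_{(nl,nr]})\xrightarrow{p}a(l,r)\quad\text{uniformly over }r-l\ge\gamma.
\end{equation}
The function $\kappa$ is continuous and the minimizers are unique, so the envelope theorem gives \eqref{eq:deriv}. This derivative is bounded, and $\Gamma$ is nonnegative and vanishes at $t=l$ and $t=r$. This proves (a).

For $l<t<r$, we have $\Gamma(l,t,r)=0$ exactly when $a(l,t)=a(t,r)$, and then both equal $a(l,r)$. By \eqref{eq:score}, this happens for all $t$ exactly when $\alpha(\cdot)$ is constant on $(l,r)$. Now let $t$ be a maximizer in the $i$-th regime, with $l\ge t_{i-1}$. Then $a(l,t)=\alpha_i$. The vanishing of \eqref{eq:deriv} forces $a(t,r)=\alpha_i$, so the maximum is zero. The case $r\le t_i$ is symmetric. \qed

\subsection{Supporting bounds on the information}

For Lipschitz $f$, equation \eqref{eq:ode} and truncation of $f$ give
\begin{equation}\label{eq:gen}
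\frac d{du}\{u\,\E_uf(X)\}=f(-1)+\E_u[(1+\alpha X)(f(Y)-f(X))]=\alpha\E_uf+\E_u\mathcal Af,
\end{equation}
where $\alpha=\alpha(u)$ and
\[
\mathcal Af=f(-1)+(1+\alpha X)f(Y)-(1+\alpha Y)f(X).
\]
The operator $\mathcal A$ annihilates $f(x)=x$. For $f(x)=x^2/(1+sx)$, direct calculation shows that $\mathcal Af$ equals
\begin{equation}\label{eq:psi}
\psi_s=\frac{Y\{2+(s+\alpha-\alpha s)X\}}{(1-s)(1+sX)(1+sY)}\ge0.
\end{equation}

\begin{lemma}\label{lem:info}
The following hold for every schedule.

(a) $uj_u(s)$ is nondecreasing in $u$.

(b) $(1-s)j_u(s)$ is nonincreasing in $s$, while $s(1-s)j_u(s)$ is nondecreasing in $s$ and at most one.

(c) $p_u(-1)\ge1/2$, and
\[
\E_u\frac{Y}{1+sY}\le\omega(s):=\frac{1+3s}{(1+s)(1+5s)},\qquad
j_u(s)\ge\jl(s):=\frac{2(1+2s)}{(1-s^2)(1+5s)}\ge1.
\]
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:gen} and \eqref{eq:psi}. Part (b) follows from the identity $(1-s)j_u(s)=\E_u[XY/(1+sX)]$ and $\E_uY=1$.

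By Lemma~\ref{lem:deg}(a), it suffices to prove (c) under $\pi^0$. There $\pi^0(-1)=1/2$, $\E^0XY=2$ and $\E^0XY^2=10$. By Cauchy--Schwarz, $\E^0[XY/(1+sY)]\ge2/(1+5s)$. Hence
\[
\E^0\frac Y{1+sY}=\frac1{1+s}\left(1-s\,\E^0\frac{XY}{1+sY}\right)\le\omega(s).
\]
Under $\pi^0$, the law of $X$ given $X\ge0$ is the law of $Y$. Therefore
\[
\E^0\frac{X^2}{1+sX}=-\frac1s\E^0\frac X{1+sX}\ge\frac1{2s}\left(\frac1{1-s}-\omega(s)\right)=\jl(s).\qedhere
\]
\end{proof}

The next lemma bounds the divergence in the first regime from below in terms of its mean score.

\begin{lemma}\label{lem:first}
Let $t_1=1$ and $0<a<\alpha_1$. Put $q=a(\alpha_1-a)j_1(a)$ and $A=a^2/(1-a^2)$. Then $0<q<1$ and
\[
\kappa_1(\alpha_1,a)\ge\frac12\int_0^q\frac{q-z}{(A+z)(1-z)}\,dz.
\]
\end{lemma}

\begin{proof}
For $0<s\le\alpha_1$, let
\[
q(s)=s(\alpha_1-s)j_1(s)=1-\sum_x\frac{\rho^{\alpha_1}(x)}{1+sx},\qquad
c=\frac{\rho^{\alpha_1}(-1)}{\rho^s(-1)}.
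\]
The factors in \eqref{eq:stat} with $i\ge0$ are nondecreasing in $\beta$. Thus $\rho^{\alpha_1}(x)\ge c\rho^s(x)$, with equality at $x=-1$. It follows that $1-q(s)\ge c$ and
\[
q'(s)=\sum_x\frac{x\rho^{\alpha_1}(x)}{(1+sx)^2}\ge c\,\E^s\frac X{1+sX}=-cs\,\E^s\frac{X^2}{1+sX}.
\]
Equation \eqref{eq:gen} for the constant schedule $\alpha\equiv s$, followed by Jensen's inequality, gives
\[
\E^s\frac{X^2}{1+sX}=\frac1{1-s}+\E^s\frac Y{1+sY}\le\frac2{1-s^2}.
\]
So $q'(s)\ge-2s(1-q(s))/(1-s^2)$, which says that $(1-s^2)(1-q(s))$ is nonincreasing.

Let $w=a^2+(1-a^2)q$. For $a\le s\le\alpha_1$ we obtain $q(s)\ge(w-s^2)/(1-s^2)$. Taking $s=\alpha_1$ shows that $w\le\alpha_1^2$. By \eqref{eq:kappa},
\[
\kappa_1(\alpha_1,a)=\int_a^{\alpha_1}\frac{q(s)}s\,ds\ge\int_a^{\sqrt w}\frac{w-s^2}{s(1-s^2)}\,ds.
\]
Now substitute $s^2=a^2+(1-a^2)z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:second}}

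Take $t_1=1$, and suppose that $t\in(1,t_2)$ is a maximizer. Write $\alpha=\alpha_2$, $a=a(0,t)$ and $b=a(t,r)$. Then $a$ lies strictly between $\alpha_1$ and $\alpha$. With $d=|a-\alpha|$ and $g=|\alpha_1-a|$, equations \eqref{eq:score} and \eqref{eq:deriv} give
\begin{equation}\label{eq:foc}
g\,j_1(a)=d\int_1^tj_u(a)\,du,\qquad\kappa_t(\alpha,b)=\kappa_t(\alpha,a).
\end{equation}

\emph{Reduction.} Let $\phi(x)=(1+\alpha x)\log\{(1+\alpha x)/(1+ax)\}$ and
\[
\Psi(u)=\E_u\mathcal A\phi=\int_\alpha^a(s-\alpha)\,\E_u\psi_s\,ds\ge0.
\]
By \eqref{eq:gen}, the function $u^{1-\alpha}\kappa_u(\alpha,a)$ has derivative $u^{-\alpha}\Psi(u)$ on $(1,t)$. For the same reason $u^{1-\alpha}\kappa_u(\alpha,b)$ is nondecreasing there. The two functions agree at $t$, so
\[
\kappa_u(\alpha,b)-\kappa_u(\alpha,a)\le u^{\alpha-1}\int_u^tv^{-\alpha}\Psi(v)\,dv\le\frac1u\int_u^t\Psi(v)\,dv.
\]
Also $C(0,1)=0$ and $C(1,r)\le\int_1^t\kappa_u(\alpha,b)\,du+C(t,r)$. Consequently
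\[
\tfrac12\{\Gamma(0,t,r)-\Gamma(0,1,r)\}\le W-\kappa_1(\alpha_1,a),\qquad W:=\int_1^t\Psi(u)\log u\,du.
\]
We reach a contradiction by proving that $W<\kappa_1(\alpha_1,a)$. We use the function $h(y)=\int_1^{1+y}\log u\,du$, which satisfies
\begin{equation}\label{eq:h}
c^2h(y/c)=\int_0^y(y-z)\frac c{c+z}\,dz.
\end{equation}
For $y>0$ this expression is strictly increasing in $c$.

\emph{Case 1: $\alpha_1<a<\alpha$.} The variable $\mathcal A\phi$ vanishes when $Y=0$. In general, $\log x\le x-1$ gives
\begin{align*}
\mathcal A\phi&=(1-\alpha)\log\frac{1-\alpha}{1-a}
+(1+\alpha X)(1+\alpha Y)\log\left(1+\frac d{(1+\alpha X)(1+aY)}\right)\\
&\le d^2\left(\frac1{1-a}+\frac Y{1+aY}\right).
\end{align*}
One checks that
\[
\jl(a)-\frac1{2(1-a)}-\omega(a)=\frac{1-a}{2(1+a)(1+5a)}>0.
\]
So Lemma~\ref{lem:info}(c) gives $\Psi\le d^2\jl(a)\le d^2j_1(a)$. By Lemma~\ref{lem:deg}(a), $j_u(a)\ge j_1(a)$ on $[1,t]$, and then \eqref{eq:foc} gives $t-1\le g/d$. Since $d<1-a$, \eqref{eq:h} and Lemma~\ref{lem:info}(b) yield
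\begin{align*}
W\le j_1(a)\,d^2h(g/d)&<j_1(a)(1-a)^2h\left(\frac g{1-a}\right)\\
&=\int_{\alpha_1}^a(s-\alpha_1)\frac{(1-a)j_1(a)}{1-s}\,ds\le\kappa_1(\alpha_1,a).
\end{align*}

In the remaining cases $\alpha<a<\alpha_1$. For $s\ge\alpha$ we have $s+\alpha-\alpha s\le2s$, so \eqref{eq:psi} gives
\begin{equation}\label{eq:psibound}
\E_u\psi_s\le\frac{2\omega(s)}{1-s}=\frac{2(1+3s)}{(1-s^2)(1+5s)}.
\end{equation}

\emph{Case 2: $\alpha<a<\alpha_1$ and $a\ge1/4$.} Put $\theta=(1+5a)/(2+4a)<1$. By \eqref{eq:psibound},
\[
\Psi(u)\le\frac{d^2}{1-a^2}=\theta d^2\jl(a)\le\theta d^2j_u(a).
\]
Let $y(u)=\int_1^uj_v(a)\,dv/j_1(a)$. Lemma~\ref{lem:info}(a) gives $\log u\le y(u)$, and \eqref{eq:foc} gives $y(t)=g/d$. Therefore
\[
W\le\theta d^2j_1(a)\int_1^ty(u)y'(u)\,du=\tfrac12\theta g^2j_1(a).
\]
For $s\ge a$, Lemma~\ref{lem:info}(b) gives $j_1(s)/j_1(a)\ge a(1-a)/\{s(1-s)\}$. If $a\ge1/2$, this ratio is at least one. If $1/4\le a<1/2$, it exceeds $4a(1-a)$ for $s\ne1/2$, and
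\[
4a(1-a)-\theta=\frac{(4a-1)(1+a-4a^2)}{2+4a}\ge0.
\]
In both situations \eqref{eq:kappa} gives $\kappa_1(\alpha_1,a)>\theta g^2j_1(a)/2\ge W$.

\emph{Case 3: $\alpha<a<\alpha_1$ and $a<1/4$.} For $s\le1/4$, the bound \eqref{eq:psibound} equals
\[
2-\frac{2s(2-s-5s^2)}{(1-s^2)(1+5s)}\le2-3s+7s^2,
\]
because $2(2-s-5s^2)-(3-7s)(1+5s)=(1-5s)^2$. Integrating against $s-\alpha$ gives
\[
\Psi\le\frac{d^2}2\left\{2-3a+7a^2+d\left(1-\frac{14a}3\right)+\frac{7d^2}6\right\}
\le d^2\left(1-a+\frac74a^2\right).
\]
The last step holds because the bracket is convex in $d\in[0,a]$ and is larger at $d=a$ than at $d=0$. Now put $\theta=(1+6a)/(2+8a)$. The identity
\begin{multline*}
(1+2a)(1+6a)-\left(1-a+\tfrac74a^2\right)(1-a^2)(1+4a)(1+5a)\\
=\tfrac14a^2(1+49a-89a^2-17a^3+140a^4)>0
\end{multline*}
shows that $\Psi\le\theta d^2\jl(a)$.

Let $q$ and $A$ be as in Lemma~\ref{lem:first}. By \eqref{eq:foc}, $t-1\le q/\{ad\jl(a)\}$. Since $d<a$, \eqref{eq:h} gives
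\[
W\le\theta\jl(a)\,a^2h\left(\frac q{a^2\jl(a)}\right)=\theta\int_0^q\frac{q-z}{a^2\jl(a)+z}\,dz.
\]
By Lemma~\ref{lem:first}, it remains to show that $a^2\jl(a)+z-2\theta(A+z)(1-z)>0$. Multiplied by $(1+4a)(1-a^2)$, this expression becomes
\[
(1+6a)(1-a^2)z^2-a(2-a-8a^2)z+\frac{a^2(1+a-14a^2)}{1+5a}.
\]
The leading coefficient is positive, and the discriminant is
\[
-\frac{a^3(1-4a)(12+63a+27a^2-4a^3)}{1+5a}<0.
\]
This completes the proof. \qed

\subsection{A supporting lemma for the examples}

Both constructions use schedules indexed by a large number $M$. In the deterministic estimates, $o(1)$ refers to $M\to\infty$. Afterwards $M$ is fixed, time is rescaled to $[0,1]$, and $n\to\infty$.

\begin{lemma}\label{lem:hub}
Fix $K$, and let $t_1=1$, $\alpha_{K+1}=b=e^{-M}$ and $T=b^{-3}$. Suppose that $t_K\le M^K$, that $M^{-K}\le\alpha_i\le1/t_i$ and $\alpha_i\to0$ for $2\le i\le K$, and that $\int_1^{t_K}\alpha(u)\,du/u\to0$. Then $\alpha_1\to1$ can be chosen so that, uniformly for $1\le t\le t_K$ and $b\le s<1$,
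\begin{gather}
\frac{1-o(1)}{s(1-s)}\le tj_t(s)\le\frac{1+o(1)}{1-s}\left(\frac1s+2t\right),\label{eq:two}\\
t\kappa_t(\alpha(t),a(t,T))=(1+o(1))M\alpha(t)\qquad(t>1),\label{eq:right}
\end{gather}
and, for large $M$,
\begin{equation}\label{eq:left}
a(0,t)\ge1/(10\sqrt t).
\end{equation}
\end{lemma}

\begin{proof}
We have $\pi^{\alpha_1}(-1)=1/(2-\alpha_1)$. Keeping only this atom in the second expression of \eqref{eq:j} shows that $b(1-b)j_1(b)\to1$ as $\alpha_1\uparrow1$ with $b$ fixed. Choose $\alpha_1\ge1-1/M$ with $b(1-b)j_1(b)\ge1-1/M$. The lower bound in \eqref{eq:two} follows from Lemma~\ref{lem:info}(a,b).

From \eqref{eq:psi}, $\psi_s\le2Y/(1-s)+2\alpha X^2/(1+sX)$. Thus $(uj_u(s))'\le3\alpha(u)j_u(s)+2/(1-s)$. Gronwall's inequality and $j_1(s)\le1/\{s(1-s)\}$ give the upper bound.

On $(t,T)$, the left side of \eqref{eq:score} at $a=2b$ is at most $t_K/b-b(T-t_K)<0$. Hence $b\le a(t,T)\le2b$. Insert \eqref{eq:two} into \eqref{eq:kappa}. Since $\log(\alpha(t)/b)=M+O(\log M)$ and $t\alpha(t)^2\le\alpha(t)$, we obtain \eqref{eq:right}.

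On $(0,t)$, the left side of \eqref{eq:score} at $a=1/(10\sqrt t)$ is at least $9\sqrt t-2(\log t+\sqrt t/5)>0$, by \eqref{eq:two}. This gives \eqref{eq:left}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:single}}

By Lemma~\ref{lem:limit}(b), the maximizers of $\Gamma(0,\cdot,1)$ form a compact subset of $[t_1,t_K]\subset[\gamma,1-\gamma]$. By uniform convergence, the distance from $\hat t_n$ to this set tends to zero in probability. Part (i) now follows from Lemma~\ref{lem:second}. For part (ii), it suffices to find a schedule with $K=3$ in which no changepoint is a maximizer, since Lemma~\ref{lem:second} then leaves only the third regime.

Fix a large $\tau$ and apply Lemma~\ref{lem:hub} with
\[
t_2=\tau,\qquad t_3=\tau^3,\qquad\alpha_2=\frac1M,\qquad\alpha_3=\frac{1/2-\tau^{-3/4}}M.
\]
Below, the constants in $O(\cdot)$ are absolute, and $\tau$ is fixed as $M\to\infty$.

We first sharpen \eqref{eq:two}. By \eqref{eq:psi},
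\[
\psi_s\ge\frac{2Y}{(1+sY)^2}\ge2Y-\frac{4sY^2}{1+sY}\ge2Y-8s-\frac{8sX^2}{1+sX}.
\]
Hence $(uj_u(s))'\ge2-8s-8sj_u(s)$. For $b\le s\le1/2$, \eqref{eq:two} gives $sj_u(s)=O(s+1/u)$. Integrating, and using \eqref{eq:two} again, we get
\begin{equation}\label{eq:sharp}
uj_u(s)=\frac{1+o(1)}s+2u+O(1+su+\log u),\qquad1\le u\le\tau^3.
\end{equation}

Let $\tau\le t\le\tau^3$. By \eqref{eq:score} and Lemma~\ref{lem:info}, $a=a(0,t)$ satisfies $(t-1)(a-\alpha_2)\le(\alpha_1-a)j_1(a)\le1/a$. With \eqref{eq:left}, this places $a\sqrt t$ in $[1/10,2]$. For every $a$ in that range, \eqref{eq:two} gives $\kappa_1(\alpha_1,a)=\log(1/a)+o(1)$. Then \eqref{eq:sharp} gives
\[
\int_0^t\kappa_u(\alpha(u),a)\,du=\log\frac1a+a^2t+a\log t+O(t^{-1/2})+o(1).
\]
The sum of the first two terms has minimum $\frac12\log(2et)$, at $a=(2t)^{-1/2}$. For large $\tau$ and then large $M$, it follows that
\[
\frac{\log t}{20\sqrt t}\le\Delta(t):=C(0,t)-\tfrac12\log(2et)\le\frac{\log t}{\sqrt t}.
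\]
Integrating \eqref{eq:deriv} with the help of \eqref{eq:right}, we find
\[
\tfrac12\{\Gamma(0,t,T)-\Gamma(0,1,T)\}=\tfrac12\log\frac\tau{2e}-\left\{\tau^{-3/4}\log\frac t\tau+\Delta(t)\right\}+o(1).
\]
Divided by $\log\tau$, the last bracket is at least $\tau^{-1/2}/20$ at $t=\tau$ and at least $2\tau^{-3/4}$ at $t=\tau^3$. At $t=\tau^2$ it is at most $\tau^{-3/4}+2\tau^{-1}$. For large $\tau$ and then large $M$, the value of $\Gamma$ at $\tau^2$ therefore exceeds its values at $1$, $\tau$ and $\tau^3$. \qed

\subsection{Proof of Theorem~\ref{thm:bs}}

\emph{Passage to the limit.} A \emph{limiting run} is a finite recursive splitting of $(0,1)$ with two properties. Each split is at a global maximizer of $\Gamma(l,\cdot,r)$ with value at least $\zeta$, and each terminal interval has maximum at most $\zeta$.

Suppose that $L\gamma<\zeta$. We claim that, for each $\epsilon>0$ and with probability tending to one, $\hat{\mathcal T}_n$ can be matched bijectively, within $\epsilon/2$, to the split points of some limiting run. By the subsequence criterion, we may assume that the convergence in Lemma~\ref{lem:limit}(a) holds almost surely. There are at most $1/\gamma$ splits. Every subsequence therefore has a further subsequence along which the recursion tree is constant and the split points converge. Any point with $\Gamma\ge\zeta$ is more than $\gamma$ from both ends of its interval, so it is eventually admissible. Uniform convergence then shows that the limit is a limiting run, which proves the claim.

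We may take $\epsilon$ smaller than half of every regime length. By compactness and Lemma~\ref{lem:limit}(b), $\max_t\Gamma(l,t,r)$ is bounded below by some $\zeta_0>0$ over all intervals that contain $(t_i-\epsilon/2,t_i+\epsilon/2)$ for some $1\le i\le K$. For $\zeta<\zeta_0$, every limiting run thus has a split within $\epsilon/2$ of each changepoint.

\emph{Part (i).} In a limiting run, a split in the $i$-th regime requires $l<t_{i-1}$ and $r>t_i$. So there is none in the first or last regime, and at most one in any other. A split in the second regime would require $l<t_1$, hence $l=0$, which Lemma~\ref{lem:second} excludes. Only the changepoints and regimes $3,\dots,K$ remain.

\emph{Part (ii).} Apply Lemma~\ref{lem:hub} with
\[
R=M/3,\qquad t_i=R^i,\qquad\alpha_i=R^{-i}\qquad(2\le i\le K).
\]
We determine the sign of \eqref{eq:deriv}, using \eqref{eq:right} and the bound $\kappa_t(\alpha,a)\ge(a-\alpha)^2/2$, which follows from $j_t\ge1$.

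For $1<t<t_K$, we have $\alpha(t)\le\min(R^{-2},1/t)\le1/(R\sqrt t)$. By \eqref{eq:left},
\[
t\kappa_t(\alpha(t),a(0,t))\ge\tfrac12(1/10-1/R)^2,
\]
whereas \eqref{eq:right} is $O(1/R)$. So $\Gamma(0,\cdot,T)$ is strictly decreasing on $[1,t_K]$, and the first split is at $t_1=1$.

Now let $3\le i\le K$ and $t_{i-2}\le l\le8t_{i-2}$. We claim that all maximizers of $\Gamma(l,\cdot,T)$ lie in $[\frac32t_{i-1},8t_{i-1}]$. By Lemma~\ref{lem:limit}(b), they lie in $[t_{i-1},t_K]$. Put $\beta=\alpha_{i-1}=1/t_{i-1}$ and $t=y/\beta$. The quantity \eqref{eq:right} is $(3+o(1))\beta$ for $1<y<R$, and at most that for larger $y$.

If $1<y\le3/2$, then $\alpha_i\le a(l,t)\le\beta$, and \eqref{eq:two} gives
\[
t\kappa_t(\alpha_i,a(l,t))\le(1+o(1))(\beta+t\beta^2)\le(5/2+o(1))\beta.
\]
So $\Gamma$ is strictly increasing there.

If $y\ge8$, put $\theta=\sqrt{7/y}$. By \eqref{eq:two}, $\theta$ times the left side of \eqref{eq:score} on $(l,t)$ at $a=\theta\beta$ is at least
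\[
(1-o(1))(1-\theta)\log(R/8)-(1+o(1))(\theta\log y+14).
\]
This is positive for large $R$, uniformly in $y$, so $a(l,t)\ge\beta\sqrt{7/y}$. Also $\alpha(t)\le\min(\beta/R,\beta/y)\le\beta/\sqrt{Ry}$. Hence
\[
t\kappa_t(\alpha(t),a(l,t))\ge\tfrac12\beta(\sqrt7-R^{-1/2})^2=(7/2-o(1))\beta,
\]
and $\Gamma$ is strictly decreasing on $[8t_{i-1},t_K]$. This proves the claim.

Fix a sufficiently large $R$. By compactness, the maxima just considered are bounded away from zero. For small $\zeta$, induction on $i$ shows that every limiting run splits in $[\frac32t_{i-1},8t_{i-1}]$ for each $i=3,\dots,K$. These $K-2$ disjoint intervals are at positive distance from the changepoints. Part (i), with $\epsilon$ small, supplies $K$ further points and shows that there are no others. \qed

\subsection{Proof of Theorem~\ref{thm:score}}

Let $a=a(0,1)$ and $Z=1/(1+aX)$, and write $\tilde\E_u$ for expectation when $X\sim\rho_u$. Define
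\begin{align*}
U(t)&=\int_0^t\tilde\E_u(Z-1)\,du=a\int_0^t(a-\alpha(u))j_u(a)\,du,\\
H(t)&=\int_0^t\tilde\E_u(Z^2-1)\,du=2U(t)+\int_0^t\tilde\E_u(Z-1)^2\,du.
\end{align*}
In the first regime $H'=a^{-2}I(\lambda^\star;\delta_1)<0$. This forces $U'<0$ there, so $\alpha_1>a>\alpha_2$. In the second regime we then have $U'>0$ and $H'>0$. Since $U(1)=0$, it follows that $U<0$ on $(0,1)$ and $H(1)>0$. Thus $H$ has a unique positive zero $t^\circ\in(t_1,1)$, and $H(t)<H(1)$ for $t<1$.

By Lemma~\ref{lem:deg}(b) and \eqref{eq:mle},
\[
\frac{S_{nt}}n\xrightarrow{p}\frac{U(t)^2H(1)}{H(t)\{H(1)-H(t)\}}
\]
uniformly on compact subsets of $(0,1)\setminus\{t^\circ\}$. The limit is continuous on that set, is negative before $t^\circ$, and tends to $+\infty$ as $t\downarrow t^\circ$. This proves (i) and (ii).

In the numerical example, $\alpha_1=2/3$ and $\alpha_2=1/4$. The values of $\rho^{2/3}$ at $-1,0,1,2$ are $1/4$, $1/8$, $5/64$ and $7/128$, and the remaining mass is $63/128$. At $s=2/5$, the corresponding values of $1/(1+sx)$ are $5/3$, $1$, $5/7$ and $5/9$, and all later values are at most $5/11$. Hence
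\[
\sum_x\frac{\rho^{2/3}(x)}{1+sx}>0.62,\qquad\sum_x\frac{\rho^{2/3}(x)}{(1+sx)^2}<0.98.
\]
Since $\jl(2/5)=10/7$, the left side of \eqref{eq:score} at $2/5$, multiplied by $2/5$, is at most
\[
0.15\times0.38-0.4\times0.15\times0.85\times\tfrac{10}7<0.
\]
So $a<2/5$. The second sum above is convex in $s$ and equals one at $s=0$. It is therefore below one at $s=a$, which means that $I(\lambda^\star;\delta_1)<0$.

Next, Lemma~\ref{lem:info}(b) and $a-1/4\le a^2$ give $2U(0.9)\ge-0.2a^2/(1-a)$. In the second regime $\rho_u(-1)\ge3/8$, so
\[
\int_0^{0.9}\tilde\E_u(Z-1)^2\,du\ge0.75\cdot\frac38\cdot\frac{a^2}{(1-a)^2}.
\]
Thus $H(0.9)>0$ and $t^\circ<0.9$.

Finally, fix $t_1$ and $\alpha_2$, and let $\alpha_1\uparrow1$. Then $a>\alpha_2$, and \eqref{eq:score} and Lemma~\ref{lem:info} give $(1-t_1)a(a-\alpha_2)\jl(a)\le1$. So $a$ stays in a compact subset of $(0,1)$. Since $\rho^{\alpha_1}(x)\le1-\alpha_1$ for all $x$, we get $\tilde\E_{t_1}Z^2\to0$. Hence $I(\lambda^\star;\delta_1)$ is eventually negative. \qed

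\subsection{Proof of Theorem~\ref{thm:fix}}

For an interval $(l,r)$, put $a=a(l,r)$ and
\[
U(t)=\int_l^t(\alpha(u)-a)j_u(a)\,du,\qquad V(t)=\int_l^tj_u(a)\,du.
\]
By Lemma~\ref{lem:deg}(b), \eqref{eq:j} and \eqref{eq:mle}, we have $n^{-1}U_{(nl,nt]}\xrightarrow{p}-a^2U(t)$ and $n^{-1}V_{(nl,nt]}\xrightarrow{p}a^4V(t)$. In the second limit the summands are bounded, so steps with $k/n$ near zero are negligible. Hence, uniformly over admissible triples,
\[
n^{-1}\tilde S(nl,nt,nr)\xrightarrow{p}\tilde\Gamma(l,t,r):=\frac{U(t)^2}{V(t)}+\frac{U(t)^2}{V(r)-V(t)}.
\]
Because $U(r)=0$, we have $|U(t)|\le\min\{V(t),V(r)-V(t)\}$. So $\tilde\Gamma\le L'\min(t-l,r-t)$ for a constant $L'$, and $\tilde\Gamma$ extends continuously to all triples. Its maximum is positive exactly when $(l,r)$ contains a changepoint.

On the part of $(l,r)$ in any one regime, $U=c_0+c_1V$ for some constants $c_0$ and $c_1$. As a function of the strictly increasing variable $V$, $\tilde\Gamma$ is there an affine function plus
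\[
\frac{c_0^2}V+\frac{(c_0+c_1V(r))^2}{V(r)-V}.
\]
It is therefore strictly convex unless $c_0=c_1=0$, in which case it vanishes. A positive maximum can thus occur only at a changepoint.

The passage to the limit in the proof of Theorem~\ref{thm:bs} now applies with $\tilde\Gamma$ in place of $\Gamma$. For small $\zeta$, every limiting run splits at all $K$ changepoints and nowhere else. \qed

\end{document}
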